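# Collective Action and Dictatorship in Strategyproof Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner that fits a linear model to labels reported by several agents, each of whom wants a small absolute loss on its own examples. Dekel, Fischer and Procaccia conjectured that in dimension $k\ge2$, with $m\ge3$ examples per agent, every strategyproof and surjective learner is a dictatorship. We show that the answer depends on the inputs. Read as a statement about all inputs, the conjecture fails on an open set. For sampled inputs we determine exactly when it holds. As $m$ grows, it holds with probability tending to one unless the support of the inputs lies in two complementary subspaces, in which case it fails. For Gaussian inputs and $n$ agents, $m=O(k+\log n)$ examples suffice. In the plane, six suitably placed examples suffice. The proofs use a cancellation resembling gradient neutralization, a strategy from algorithmic collective action, to steer a learner about which nothing is known except strategyproofness and surjectivity.

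## 1 Introduction

Training labels often come from parties with a stake in the trained model. Stores report demand to a chain that forecasts their deliveries, and workers report completion times to a platform that predicts their pay. Each party wants the model to be accurate on its own examples and may misreport to achieve this. A learner is *strategyproof* if misreporting never helps.

Dekel, Fischer and Procaccia (2010) developed the theory of this problem for regression. When every agent holds one example, minimizing the absolute loss is strategyproof. When agents hold several examples and the model has one parameter, a strategyproof learner comes within a factor of three of the optimal loss. For more parameters they proposed the following.

> **Conjecture.** For homogeneous linear functions on $\mathbb R^k$ with $k\ge2$, the absolute loss, and $m\ge3$ examples per agent, every strategyproof and surjective mechanism is a dictatorship.

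The classical dictatorship theorems do not decide this. The inputs are public and fixed, so an agent's possible preferences form a small family of piecewise linear functions with finitely many slopes. Those theorems need much larger families.

Our approach to the conjecture has a parallel in collective action. Hardt, Mazumdar, Mendler-Dünner and Zrnic (2023) showed that a group can steer a risk minimizer by contributing data whose gradient cancels that of the remaining data. We use a similar cancellation inside a single agent's loss. Strategyproofness then passes its effect on to the learner, whatever the learner computes.

### 1.1 Our contribution

We call the public inputs a *design*, and we call a design *dictatorial* if the conclusion of the conjecture holds for it.

**Sampled inputs.** Suppose the agents draw their inputs from distributions with finite first moments and a common spanning support. Theorem 5 shows that for large $m$ the design is dictatorial with high probability if and only if the support does not lie in two complementary subspaces. This covers supports of distributions with a density. It also covers fitting a line with an intercept, as soon as the covariate takes three values.

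**The number of examples.** Gaussian designs are dictatorial once $m\ge C(k+\log n)$ (Corollary 2). For every $n$ and every $m\ge2k+2$, the dictatorial designs contain an open set (Corollary 4).

**Counterexamples and accuracy.** An assumption on the design is necessary. For every $m\ge k$, the non-dictatorial designs also contain an open set (Proposition 7). Our results further give the optimal deterministic approximation ratio. It is $2n-1$ when the agents share their inputs and is unbounded otherwise (Corollary 6).

### 1.2 Related work

Our model and question are those of Dekel et al. (2010), and we know of no earlier resolution of their conjecture. Perote and Perote-Peña (2004) and Chen et al. (2018) construct strategyproof regression mechanisms for agents who hold one example each. Meir et al. (2012) prove impossibility results for classification using the theorem of Gibbard (1973) and Satterthwaite (1975).

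The closest impossibility results concern continuous sets of alternatives. Border and Jordan (1983) and Zhou (1991) prove dictatorship for domains of quadratic preferences, and Barberà and Peleg (1990) do so for all continuous preferences. We borrow their plan of studying the outcomes that some agents can reach while the others stay fixed. Their domains contain arbitrarily elongated level sets, which a fixed design does not supply in all directions. Our task is to obtain exact dictatorship from level sets of bounded elongation. Our connectivity condition is similar in spirit to the linked domains of Aswal et al. (2003). One counterexample uses the median rules of Moulin (1980).

Two of our strategies resemble those of Hardt et al. (2023). Their gradient-neutralizing strategy cancels the gradient of one part of the data with another. Their gradient-control strategy re-aims from the current model at each step. They analyze specified learning algorithms and do not consider strategyproofness.

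## 2 Problem formulation

There are $n\ge2$ agents, and $k\ge2$ throughout. Agent $i$ has public inputs $x_{i1},\dots,x_{im}\in\mathbb R^k$ and private labels $y_i\in\mathbb R^m$. Its loss at a model $\theta\in\mathbb R^k$ is
$$L_{y_i}(\theta)=\sum_{j=1}^m\bigl|\langle x_{ij},\theta\rangle-y_{ij}\bigr|.$$
A mechanism for this design is a map $M:(\mathbb R^m)^n\to\mathbb R^k$. We assume neither continuity nor measurability. It is *strategyproof* if
$$L_{y_i}(M(y_i,y_{-i}))\le L_{y_i}(M(y_i',y_{-i}))\qquad\text{for all } i,\ y_i,\ y_i',\ y_{-i}.$$
Agent $i$ is a *dictator* if $M(y)$ minimizes $L_{y_i}$ for every profile $y$.

**Definition 1 (Dictatorial design).** A design is dictatorial if every strategyproof, surjective mechanism for it has a dictator.

Labels have *peak* $b$ if $b$ is the unique minimizer of their loss. To label an input $x$ *by* $b$ is to give it the label $\langle x,b\rangle$. We write $y^b$ for the report that labels all of an agent's inputs by $b$. For a group $J$ of inputs, let $N_J(u)=\sum_{x\in J}|\langle x,u\rangle|$. The Euclidean norm is $|\cdot|$. Rescaling one agent's inputs, or applying a common invertible linear map to all inputs, does not affect Definition 1.

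**Why a collective?** We treat agents $1,\dots,n-1$ as a collective facing agent $n$. Its *reach* against a report $y$ is
$$R(y)=\{M(y_1,\dots,y_{n-1},y):\ y_1,\dots,y_{n-1}\in\mathbb R^m\}.$$
Agent $n$ is *outvoted* if $R(y)=\mathbb R^k$ for every $y$. We will show that a collective able to deny agent $n$ a single model can impose every model. Agent $n$ is therefore either a dictator or outvoted, and induction on $n$ completes the argument.

## 3 Collective action against a strategyproof learner

### 3.1 Round inputs

We begin with inputs that are spread evenly over all directions. Let $\tau=10^{-4}$.

**Definition 2 (Round inputs).** An agent's inputs are round if, after rescaling, they split into groups $J,J'$ such that $u\mapsto N_J(u)-|u|$ is $\tau$-Lipschitz and
$$(1-5\tau)|u|\le N_{J'}(u)\le(1-2\tau)|u|\qquad\text{for all }u.$$

**Neutralizing strategy.** Given the current model $a$ and a target $b$, the agent labels $J$ by $b$ and $J'$ by $a$.

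The resulting loss is $N_J(\theta-b)+N_{J'}(\theta-a)$. Its peak is $b$, and between $a$ and $b$ the gradients of its two terms almost cancel. Hence the only models as good as $a$ lie close to the segment from $a$ to $b$. A strategyproof learner must return one of them, because the agent could have kept $a$ by repeating its old report.

**Steering strategy.** The members of the collective adopt the neutralizing strategy one after another. All use the same target, and each takes as $a$ the model left by its predecessor.

Steering alone need not move the model at all. Progress comes from the incentives of agent $n$, and repeating the strategy at shrinking scales removes the sideways error.

**Theorem 1.** *If every agent's inputs are round, the design is dictatorial.*

The constant $\tau$ depends on neither $k$ nor $n$, so the condition is met by small random samples.

**Corollary 2.** *There is an absolute constant $C$ with the following property. Suppose each agent's inputs are i.i.d. from $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and $m\ge C(k+\log(n/\delta))$. Then the design is dictatorial with probability at least $1-\delta$.*

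The inputs of different agents may be dependent, and in particular they may be shared.

### 3.2 General inputs

Discrete or bounded covariates need not be round. What matters in general is whether the inputs tie all coordinates together. A *circuit* is a minimal linearly dependent set of vectors.

**Definition 3 (Connected set).** A finite set $E\subset\mathbb R^k\setminus\{0\}$ is connected if it spans $\mathbb R^k$ and the graph joining elements that lie in a common circuit is connected.

For $B\subseteq E$, put $\|u\|_B=\sum_{e\in B}|\langle e,u\rangle|$. Write $\|u\|=\|u\|_E$, and let $\|\cdot\|_*$ be its dual norm.

**Definition 4 (Rich inputs).** An agent's inputs are $\eta$-rich over $E$ if, after rescaling, they split into groups $J_e,J_e'$ for $e\in E$ and a remainder $J_0$ such that:

1. Each $x\in J_e\cup J'_e$ equals $\lambda_x(e+w_x)$ with $\lambda_x>0$ and $\|w_x\|_*\le\eta^2$.
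2. The weights $\lambda_x$ sum to $1$ over $J_e$ and to $1-\eta$ over $J_e'$.
3. There are signs $\sigma_x\in\{\pm1\}$ with $\|\sum_{x\in J_0}\sigma_xx\|_*\le\eta^2$.

**Muting strategy.** To mute a group of inputs with signs $\sigma_x$, the agent gives them the labels $-\sigma_x\Lambda$ for a large $\Lambda$.

On any prescribed bounded set of models, the muted group then has the constant gradient $\sum_x\sigma_xx$. If this sum is small, the group has almost no effect on the agent's preferences.

**Theorem 3.** *For every connected $E$ and every $n$ there is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, every design in which all agents' inputs are $\eta$-rich over $E$ is dictatorial.*

The smallest connected sets have $k+1$ elements, and two inputs per element are enough.

**Corollary 4.** *For every $n$ and $m\ge2k+2$, the dictatorial designs contain an open neighborhood of a design with shared inputs that span $\mathbb R^k$.*

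Call a set $S$ *decomposable* if $S\subseteq U\cup V$ for nonzero subspaces with $U\oplus V=\mathbb R^k$. Regression over such a set consists of two unrelated problems. For large samples this is the only way to avoid dictatorship.

**Theorem 5.** *Let agent $i$'s inputs be i.i.d. from $\rho_i$. Suppose $\rho_1,\dots,\rho_n$ have finite first moments and a common support $S$ that spans $\mathbb R^k$. Then*
$$\lim_{m\to\infty}\Pr\{\text{the design is dictatorial}\}=\begin{cases}0,&\text{if }S\text{ is decomposable},\\ 1,&\text{otherwise}.\end{cases}$$

## 4 Consequences and limits

A mechanism has *approximation ratio* $c$ if the total loss of its output is always at most $c$ times the smallest possible total loss. With one parameter, ratio three is attainable (Dekel et al., 2010). A second parameter changes this.

**Corollary 6.** *Over shared designs with $m\ge2k+2$, the best worst-case ratio of a strategyproof mechanism is exactly $2n-1$. Over all designs with $m\ge2k+4$, it is infinite, even for $n=2$.*

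Finally, no lower bound on $m$ can replace an assumption on the design.

**Proposition 7.**
*(a) For every $n$ and $m\ge k$, a nonempty open set of designs is not dictatorial.*
*(b) No shared design with $m\le k+1$ inputs spanning $\mathbb R^k$ is dictatorial.*

Part (a) refutes the conjecture as a statement about all designs, and also as a statement about almost all designs. Part (b) shows that the dependence on $k$ in Corollary 2 is optimal up to a constant.

## 5 Discussion

For sampled inputs that do not decompose, a surjective strategyproof learner must optimize one agent's loss and can use the other agents' labels only to break ties. Pooling the data therefore requires leaving the model, for example through payments, randomization or a restricted range.

Three questions remain open. First, we do not know whether the six points of Corollary 4 in the plane can be reduced to three, four or five. With shared inputs, three is impossible. Second, the constant in Theorem 3 comes from a compactness argument and is not explicit. Third, Theorem 5 does not classify agents whose inputs have different supports.

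## A Proofs

Round inputs span $\mathbb R^k$, as do $\eta$-rich inputs for small $\eta$. The next two lemmas assume that every agent's inputs span $\mathbb R^k$, so that $y^b$ has peak $b$. Both follow standard arguments in social choice.

**Lemma 8.** *Let $M$ be strategyproof. Fix a group of agents and the reports of everyone else, and let $R$ be the set of outcomes the group can produce. Then $R$ is closed. If $b\in R$ and all members report labels with peak $b$, the outcome is $b$.*

*Proof.* Start from a profile with outcome $b$ and switch the members to their new labels one at a time. Each could retain $b$ by making its old report, so strategyproofness keeps the outcome at $b$.

For closedness, let $b_t\in R$ converge to $b$. Start from a profile with outcome $b_t$ and switch the members to $y^b$. No switch increases the distance to $b$ in the switching member's norm. By equivalence of norms, the final outcome $\theta$ satisfies $|\theta-b|\le K|b_t-b|$ with $K$ independent of $t$. The final profile does not depend on $t$, so $\theta=b$. ∎

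Applied to all agents of a surjective mechanism, the lemma gives *unanimity*: if all agents have peak $b$, the outcome is $b$.

Applied to agent $n$ alone, it shows that the set of outcomes available to that agent is closed. We call this set its *menu*. If agent $n$ is not a dictator, some profile of the collective gives it a menu other than $\mathbb R^k$.

**Lemma 9.** *Suppose that for every $n'\in\{2,\dots,n\}$ and every strategyproof, surjective mechanism for the first $n'$ agents, agent $n'$ is a dictator or is outvoted. Then the design is dictatorial.*

*Proof.* We use induction on the number of agents. A single agent can obtain every model and is therefore a dictator.

For the inductive step, we may assume that the last agent is outvoted. Then each $M(\cdot,y)$ is strategyproof and surjective, so it has a dictator $i(y)$. Suppose $i(y)\ne i(y^0)$. Give agent $i(y)$ peak $0$ and the rest of the collective a peak $v\ne0$. With true labels $y^0$, the last agent obtains $v$ by reporting truthfully and $0$ by reporting $y$. This contradicts strategyproofness. Hence $i(y^0)$ is a dictator for $M$. ∎

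The hypotheses of Theorems 1 and 3 pass to subsets of agents. In both proofs we therefore fix a strategyproof, surjective $M$, assume that agent $n$ is not a dictator, and show that it is outvoted.

### A.1 Proof of Theorem 1

Let $L(\theta)=N_J(\theta-b)+N_{J'}(\theta-a)$ be the loss under the neutralizing strategy. Its peak is $b$, because
$$L(\theta)-L(b)\ge N_J(\theta-b)-N_{J'}(\theta-b)\ge\tau|\theta-b|.$$
If $L(\theta)\le L(a)$, then
$$|\theta-b|-|a-b|\le N_J(\theta-b)-N_J(a-b)+\tau|\theta-a|\le-(1-6\tau)|\theta-a|.$$
This relation between $\theta$ and $a$ is transitive by the triangle inequality, as in Ekeland (1974). Steering from $a\in R(y)$ toward $b$ therefore ends with all members at peak $b$ and an outcome $\theta\in R(y)$ that satisfies the same relation.

With $\ell=|a-b|$, we obtain $|\theta-a|+|\theta-b|\le1.0007\,\ell$. If $\theta$ projects into the segment $[a,b]$, its distance $h$ from the segment obeys $\sqrt{\ell^2+4h^2}\le1.0007\,\ell$. Otherwise $\theta$ is within $0.0007\,\ell$ of an endpoint. In both cases it is within $\ell/50$ of the segment.

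Let $N=N_J+N_{J'}$ be the norm of agent $n$. Since $(2-6\tau)|u|\le N(u)\le2|u|$,
$$N\bigl(\theta-b-s(a-b)\bigr)\le N(a-b)/24\qquad\text{for some }s\in[0,1].\tag{1}$$
Write $R_z=R(y^z)$. By unanimity, $z\in R_z$.

**Claim A.1.** *Let $a\in R_z$. Then (i) the segment $[z,a]$ lies in $R_z$, and (ii) $a\in R_{z'}$ whenever $N(z'-z)\le N(a-z)/4$.*

*Proof.* We prove (i) and then (ii) by the same iteration.

- For (i), fix $b\in[z,a]$. Put $b_t=b+2^{-t}(a-b)$, $r_t=2^{-t}N(a-b)/4$, $\theta_0=a$ and $y=y^z$.
- For (ii), put $b_t=a+2^{-t}(z-a)$, $r_t=2^{-t}N(a-z)/4$, $\theta_0=z'$ and $y=y^{z'}$.

We construct $\theta_t\in R(y)$ with $N(\theta_t-b_t)\le r_t$. The claim then follows because $R(y)$ is closed.

Let $\theta_{t+1}$ be the outcome of steering from $\theta_t$ toward $b_{t+1}$ against $y$. We have $N(b_t-b_{t+1})=2r_t$, so $N(\theta_t-b_{t+1})\le3r_t$. By (1), $\theta_{t+1}$ is within $r_t/8$ of $b_{t+1}+s(\theta_t-b_{t+1})$ in the norm $N$. It is thus within $sr_t+r_t/8$ of
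$$p=b_{t+1}+s(b_t-b_{t+1})\in[z,a].$$

In case (i), $N(p-z)=N(b_{t+1}-z)+2sr_t$. Agent $n$ can obtain $b_{t+1}$ by unanimity, so strategyproofness gives $N(\theta_{t+1}-z)\le N(b_{t+1}-z)$.

In case (ii), $N(p-z)=N(b_{t+1}-z)-2sr_t$. By (i), $b_{t+1}\in R_z$. By Lemma 8, the collective's final reports therefore produce $b_{t+1}$ against $y^z$. Reporting $y^{z'}$ in place of $y^z$ must not help, so $N(\theta_{t+1}-z)\ge N(b_{t+1}-z)$.

In both cases $2sr_t\le sr_t+r_t/8$. Hence $sr_t\le r_t/8$, and
$$N(\theta_{t+1}-b_{t+1})\le3sr_t+r_t/8\le r_{t+1}.\qquad∎$$

Let $Z_a=\{z\ne a:a\in R_z\}$. By (ii), this set is open in $\mathbb R^k\setminus\{a\}$. It is also closed there: if $z_t\in Z_a$ converges to $z\ne a$, then eventually $N(z-z_t)\le N(a-z_t)/4$. Since $k\ge2$, the punctured space is connected. So $Z_a$ is either empty or all of it.

Agent $n$ is not a dictator, so some menu omits some $z$. The corresponding outcome $a$ against $y^z$ differs from $z$, and thus $Z_a=\mathbb R^k\setminus\{a\}$. For any $b\ne a$, part (i) with $z=2b-a$ shows that $Z_b$ is nonempty as well. Hence $R_z=\mathbb R^k$ for all $z$.

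Finally, take any $y$ and $b$. Let $\theta$ be the outcome against $y$ when all members report $y^b$. Against $y^\theta$ these reports produce $b$, so strategyproofness at $y^\theta$ forces $\theta=b$. Thus $b\in R(y)$, and agent $n$ is outvoted. ∎

### A.2 Proof of Corollary 2

We may take $\Sigma=I$. We use two standard facts about $s$ i.i.d. samples (Vershynin, 2018, Chapters 4 and 8). Each holds with probability at least $1-\delta'$, and $C_0$ is an absolute constant.

- Over a class of sets of VC dimension $v$, empirical and true probabilities differ by at most $\Delta=C_0\sqrt{(v+\log(1/\delta'))/s}$.
- If $s\ge C_0(k+\log(1/\delta'))$, the empirical second-moment matrix of standard Gaussian vectors has norm at most $2$.

For unit vectors $u,w$,
$$\operatorname{sign}\langle x,u\rangle\,\langle x,w\rangle=\int_0^\infty\operatorname{sign}\langle x,u\rangle\,\bigl(\mathbf 1\{\langle x,w\rangle>t\}-\mathbf 1\{\langle x,w\rangle<-t\}\bigr)\,dt.$$
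The integrand is a signed sum of four indicators of intersections of two halfspaces, a class of VC dimension $O(k)$. The part $t>T$ contributes at most $\langle x,w\rangle^2/T$ in absolute value. So, uniformly over unit $u$,
$$\Bigl|\frac1s\sum_x\operatorname{sign}\langle x,u\rangle\,x-\sqrt{2/\pi}\,u\Bigr|\le4T\Delta+3/T.$$
Choose $T$ and then $s/(k+\log(1/\delta'))$ to be large constants. The function
$$u\mapsto\frac{1}{s\sqrt{2/\pi}}\sum_x|\langle x,u\rangle|-|u|$$
then has gradient of norm at most $\tau/2$ almost everywhere, so it is $\tau/2$-Lipschitz.

Split each agent's inputs so that $|J'|/|J|\in[1-4\tau,1-3\tau]$. Apply the bound to all $2n$ groups with $\delta'=\delta/(4n)$. After division by $|J|\sqrt{2/\pi}$, the inputs are round, and Theorem 1 applies. ∎

### A.3 Proof of Theorem 3

All distances in this proof use $\|\cdot\|$.

**Claim A.2.** *Let $\varepsilon>0$. If $\eta$ is small enough in terms of $E$, $n$ and $\varepsilon$, the following hold.*

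*(S) For every $y$, every $a\in R(y)$ and every $b$, the collective has reports, all with peak $b$, whose outcome $\theta$ against $y$ satisfies*
$$\|\theta-a\|+\|\theta-b\|\le(1+\varepsilon)\|a-b\|.$$

*(P) For every $z$, every spanning $B\subseteq E$ and every $D>0$, agent $n$ has labels with peak $z$ whose loss $L$ satisfies*
$$\|\phi-z\|\le D\ \text{ and }\ L(\theta)\le L(\phi)\quad\Longrightarrow\quad\|\theta-z\|_B\le(1+\varepsilon)\|\phi-z\|_B.$$

We call the labels in (P) a *$(z,B)$-probe of radius $D$*.

*Proof.* Assume $(2|E|+1)\eta<1$. A muted input contributes
$$|\langle x,\theta\rangle+\sigma_x\Lambda|=\Lambda+\sigma_x\langle x,\theta\rangle+h_x(\theta),$$
where $h_x\ge0$. For large $\Lambda$, the term $h_x$ vanishes on any prescribed bounded set.

For (S), let $J=\bigcup_eJ_e$ and $J'=\bigcup_eJ'_e$. Label $J$ by $b$ and $J'$ by $a$, and mute $J_0$ with every $h_x$ vanishing at $a$ and $b$. The values $N_J(u)$ and $N_{J'}(u)$ are within $|E|\eta^2\|u\|$ of $\|u\|$ and $(1-\eta)\|u\|$, respectively. Therefore
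$$L(\theta)-L(b)\ge\bigl(\eta-(2|E|+1)\eta^2\bigr)\|\theta-b\|,$$
so the peak is $b$. Also, $L(\theta)\le L(a)$ implies
$$\|\theta-a\|+\|\theta-b\|\le\kappa\|a-b\|,\qquad\kappa=\frac{1+\eta}{1-2\eta}.$$
Let the members use these labels in turn, each starting from the current model. By the triangle inequality, each turn multiplies the sum of the distances to the original $a$ and to $b$ by at most $\kappa$. So (S) holds once $\kappa^{n-1}\le1+\varepsilon$.

For (P), label $J_e\cup J_e'$ by $z$ for $e\in B$. For $e\notin B$, mute $J_e$ with sign $+1$ and $J_e'$ with sign $-1$. Mute $J_0$ as before. Then
$$\bigl|L(z+u)-L(z)-2\|u\|_B-h(u)\bigr|\le2\eta\|u\|,$$
where $h\ge0$ vanishes for $\|u\|\le D$. There is $K=K(E)$ with $\|u\|\le K\|u\|_B$ for all spanning $B$. So (P) holds once $K\eta<1$ and $(1+K\eta)/(1-K\eta)\le1+\varepsilon$. ∎

Say that the collective *blocks $z$ at distance $\ell$* if some menu has distance exactly $\ell>0$ from $z$. The next claim turns blocking into approximate control at the same scale.

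**Claim A.3.** *There is $\varepsilon_0=\varepsilon_0(E)\in(0,1/100]$ such that (S) and (P) with $\varepsilon\le\varepsilon_0$ imply the following. If the collective blocks $z$ at distance $\ell$, and $z',b$ lie within $10\ell$ of $z$, then some $(z',E)$-probe $y$ of radius $100\ell$ has $\operatorname{dist}(b,R(y))\le\ell/100$.*

*Proof.* Suppose not. Take counterexamples indexed by $t$, with $\varepsilon_t\to0$, reaches $R_t$ and offending points $z_t',b_t$. The properties we use are invariant under translating and rescaling the model space, so assume $z=0$ and $\ell=1$.

Against the blocking profile, a $(0,E)$-probe of radius $t$ obtains an outcome of norm between $1$ and $1+\varepsilon_t$. Pass to a subsequence along which $z_t'$, $b_t$ and these outcomes converge. Let $a_0\ne0$ be the limit of the outcomes.

A sequence of reports $(y_t)$ *concedes* $a$ if $\operatorname{dist}(a,R_t(y_t))\to0$. A *$(z,B)$-sequence* consists of $(z_t,B)$-probes with $z_t\to z$ and radii tending to infinity. By unanimity, it concedes $z$.

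We will use the following consequence of (S). If we steer from points converging to $a'$ toward points converging to $a$, the outcomes are bounded. Each of their limit points $\theta$ satisfies $\|\theta-a'\|+\|\theta-a\|=\|a-a'\|$. Hence $\langle e,\theta\rangle$ lies between $\langle e,a'\rangle$ and $\langle e,a\rangle$ for every $e\in E$.

*Step 1: transfer between reports.* Suppose a $(z,B)$-sequence $(y_t)$ concedes $a$, and a sequence $(y_t')$ concedes $a'=z+s(a-z)$ with $|s|<1$. We show that $(y_t')$ concedes $a$.

Choose $a_t\in R_t(y_t)$ and $a_t'\in R_t(y_t')$ converging to $a$ and $a'$. Steer from $a'_t$ toward $a_t$ against $y'_t$, with outcome $\theta_t$. By Lemma 8, the same reports produce $a_t$ against $y_t$. Strategyproofness at $y_t$ and (P) give $\|a-z\|_B\le\|\theta-z\|_B$ for every limit point $\theta$ of $(\theta_t)$.

Each $\langle e,\theta-z\rangle$ lies between $s\langle e,a-z\rangle$ and $\langle e,a-z\rangle$. The inequality therefore forces $\langle e,\theta\rangle=\langle e,a\rangle$ for all $e\in B$. Thus $\theta=a$.

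Taking $s=0$ shows that whether a $(z,B)$-sequence concedes $a$ depends only on $z$ and $a$. Write $z\rightsquigarrow a$ when it does. We have $0\rightsquigarrow a_0$, and the transfer gives two rules.

- **(R1)** If $z\rightsquigarrow a$, then $a+\lambda(z-a)\rightsquigarrow a$ for all $\lambda>0$. The transfer gives this for $\lambda\in(0,2)$, and iteration gives the rest.
- **(R2)** If $z'\rightsquigarrow z$ and $z\rightsquigarrow a$, then $z'\rightsquigarrow a$.

*Step 2: moving toward the peak.* There is a third rule.

- **(R3)** Let $B\subseteq E$ be a basis, and let $\langle e,b\rangle$ lie between $\langle e,z\rangle$ and $\langle e,a\rangle$ for all $e\in B$. If $z\rightsquigarrow a$, then $z\rightsquigarrow b$.

To prove it, steer against a $(z,B)$-sequence toward $b$, starting from reachable points that converge to $a$. Agent $n$ can obtain $b$ by unanimity. So (P) gives $\|\theta-z\|_B\le\|b-z\|_B$ for every limit point $\theta$ of the outcomes. In each coordinate $e\in B$, the points $z,b,\theta,a$ occur in this order. Hence $\|\theta-z\|_B=\|b-z\|_B+\|\theta-b\|_B$, which gives $\theta=b$.

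*Step 3: changing direction.* Call $z$ *live* if $z\rightsquigarrow z+v$ for some $v\ne0$. Call $d\ne0$ an *edge direction* if it is orthogonal to $k-1$ independent elements of $E$. We show that for every live $z$ and every edge direction $d$, there is $\lambda>0$ with $z\rightsquigarrow z+\lambda d$.

Call $f\in E\cup(-E)$ *active* if $\langle f,v\rangle>0$ for some $v$ with $z\rightsquigarrow z+v$. Suppose $f$ is active with witness $v$, and $\langle f,d\rangle>0$. Apply (R3) to the basis formed by $\pm f$ and $k-1$ independent elements orthogonal to $d$. This gives
$$z\rightsquigarrow z+\frac{\langle f,v\rangle}{\langle f,d\rangle}\,d.\tag{2}$$
It remains to show that all of $E\cup(-E)$ is active.

Write the dependency of a circuit as $\sum_i\mu_if_i=0$, with $\mu_i>0$ and $f_i\in E\cup(-E)$. Fix $i\ne j$. Remove $f_j$, extend the rest to a basis using $E$, and let $d$ be the dual basis vector of $f_i$. Then $d$ is an edge direction with $\langle f_i,d\rangle>0>\langle f_j,d\rangle$. By (2) for $d$ and $-d$,
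$$f_i\text{ active}\Rightarrow-f_j\text{ active},\qquad-f_i\text{ active}\Rightarrow f_j\text{ active}.$$
Since $z$ is live and $E$ spans, some element is active with some sign. By connectedness, every element is.

Some circuit has at least three elements, since otherwise all of $E$ would be parallel. After negating its dependency if necessary, $f_1$ is active. Then so are $-f_2$, $f_3$ and $-f_1$, in that order. One element is thus active with both signs, and this property also spreads along circuits to all of $E$.

*Step 4: conclusion.* Let $z$ be live and let $d$ be an edge direction. Step 3 and (R1) give $z-d\rightsquigarrow z+\lambda d$. So $z-d$ is live, and (R3) gives $z-d\rightsquigarrow z$.

Edge directions span $\mathbb R^k$ and are closed under nonzero scaling. Since $0$ is live, every point is live. By (R2), $z\rightsquigarrow a$ for all $z$ and $a$. In particular, $(z_t',E)$-probes of radius $\max(t,100)$ concede $\lim_tb_t$. This contradicts the choice of $z_t'$ and $b_t$. ∎

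Choose $\eta_0$ so that Claim A.2 holds with $\varepsilon=\varepsilon_0$. Since agent $n$ is not a dictator and menus are closed, the collective blocks some point at some distance.

**Claim A.4.** *For every point $a$ and every $r>0$, the collective blocks $a$ at a distance in $[r,3r]$.*

*Proof.* Suppose it blocks $z$ at distance $\ell$, and let $\|z'-z\|\le\ell$. Choose $b$ at distance $2\ell$ or $\ell/2$ from $z'$. Claim A.3 gives a probe $y$ and a profile whose outcome $b'$ against $y$ is within $\ell/100$ of $b$.

The point $b'$ minimizes $L_y$ over the menu of this profile. By (P), the distance from $z'$ to that menu lies between $\|b'-z'\|/(1+\varepsilon)$ and $\|b'-z'\|$. So the collective blocks $z'$ both at a distance in $[1.9\ell,2.1\ell]$ and at a distance in $[0.4\ell,0.6\ell]$.

Use the first move with $z'=z$ until the distance exceeds both $r$ and $\|a-z\|$. Use it once more with $z'=a$. Then repeat the second move at $a$ until the distance enters $[r,3r]$. ∎

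To finish, suppose $b\notin R(y)$ for some $y$. Let $a$ be a nearest point of $R(y)$ to $b$, and put $r=\|a-b\|>0$. Claims A.4 and A.3 give an $(a,E)$-probe $y'$ of radius at least $100r$ and a point $b'\in R(y')$ with $\|b'-b\|\le0.03r$.

Steer from $a$ toward $b'$ against $y$, with outcome $\theta\in R(y)$. Against $y'$ the same reports produce $b'$. Strategyproofness and (P) therefore give $\|b'-a\|\le(1+\varepsilon)\|\theta-a\|$. Combining this with (S),
$$\|\theta-b'\|\le\Bigl(1+\varepsilon-\frac1{1+\varepsilon}\Bigr)\|a-b'\|\le2\varepsilon\cdot1.03\,r.$$
Hence $\|\theta-b\|<r$, contradicting the choice of $a$. Agent $n$ is outvoted. ∎

### A.4 Proof of Corollary 4

Let $E$ consist of the standard basis and the negative of its sum. This set is a single circuit, so it is connected. Give every agent the inputs $e$ and $(1-\eta)e$ for each $e\in E$, and set any further inputs to zero. This design and all sufficiently close designs are $\eta$-rich. Apply Theorem 3 with $\eta\le\eta_0$. ∎

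### A.5 Proof of Theorem 5

**Suppose $S$ is decomposable**, with $S\subseteq U\cup V$. The restrictions of the functional $\langle\cdot,\theta\rangle$ to $U$ and to $V$ can be chosen independently. Every loss is a sum of one term for each restriction. Let the first restriction minimize agent 1's term for $U$, and let the second minimize agent 2's term for $V$, with fixed tie-breaking. This mechanism is strategyproof.

With probability tending to one, every agent's inputs span $\mathbb R^k$. The mechanism is then surjective. It has no dictator, because a dictator reporting $y^b$ would fix the outcome, whereas agents 1 and 2 can each always change it.

**Suppose $S$ is not decomposable.** Choose a basis in $S$. Join two basis vectors if some $x\in S$ has nonzero coefficients on both. This graph is connected, since otherwise $S$ would be decomposable. Let $E$ consist of the basis and one witness $x$ for each edge. Each witness forms a circuit with the basis vectors it involves, so $E$ is connected.

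Fix an integer $q\ge2$ with $\eta=1/q\le\eta_0$. Choose disjoint balls around the elements of $E$, each of $\|\cdot\|_*$-radius at most $\eta^2$. There is $p>0$ such that each ball has mass at least $p$ under every $\rho_i$. With probability tending to one, every agent has at least $pm/2$ inputs in each ball.

Put $s=\lfloor pm/(4q)\rfloor$. From the ball around $e$, assign $qs$ inputs to $J_e$ and $(q-1)s$ inputs to $J_e'$. Rescale by $1/(qs)$. The first two conditions of Definition 4 now hold.

For the third, averaging over random signs shows that some choice satisfies, before rescaling,
$$\Bigl|\sum_{x\in J_0}\sigma_xx\Bigr|^2\le\sum_x|x|^2\le\max_x|x|\cdot\sum_x|x|.$$
A finite first moment makes the two factors $o(m)$ and $O(m)$ almost surely. Since $qs$ grows linearly in $m$, the third condition holds with probability tending to one. Theorem 3 applies. ∎

### A.6 Proof of Corollary 6

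On a spanning design, a mechanism with finite ratio must return $b$ when all agents report $y^b$. It is therefore surjective.

Take the shared design of Section A.4. A strategyproof mechanism with finite ratio has a dictator. For $a\ne b$, let the dictator's loss be $\|\theta-a\|+(1-\eta)\|\theta-b\|$, and let all others report $y^b$. The outcome is $a$, with total loss $(2n-1-n\eta)\|a-b\|$. The total loss at $b$ is $\|a-b\|$. Letting $\eta\to0$ gives the lower bound $2n-1$.

For the upper bound, return a minimizer $\theta_1$ of agent 1's loss, and let $\theta^*$ minimize the total loss. With shared inputs $X$,
$$L_{y_i}(\theta_1)\le L_{y_i}(\theta^*)+N_X(\theta_1-\theta^*)\le L_{y_i}(\theta^*)+2L_{y_1}(\theta^*).$$
Summing over $i\ge2$ and adding $L_{y_1}(\theta_1)\le L_{y_1}(\theta^*)$ gives ratio $2n-1$.

For general designs, fix orthonormal vectors $v,v'$. Starting from the same design, give agent 1 two additional copies of $Tv$ and every other agent two copies of $Tv'$. The copies cancel under opposite signs, so the design remains $\eta$-rich for every $T$.

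Let $a$ be whichever of $v,v'$ is orthogonal to the dictator's additional inputs. Let the dictator report $y^a$ and all others $y^0$. The outcome $a$ has total loss at least $2T$, while the model $0$ has total loss at most $2\|a\|$. Let $T\to\infty$. ∎

### A.7 Proof of Proposition 7

(a) Let $x_{11}$ be close to the first standard basis vector. For $j=2,\dots,k$, let $x_{2j}$ be close to the $j$th. Let the remaining inputs of agents 1 and 2 have total Euclidean length less than $1/2$, and let every agent's inputs span $\mathbb R^k$. These conditions define a nonempty open set.

The mechanism interpolates the reported labels of the $k$ selected inputs, so it is surjective. Suppose agent 1 or 2 changes its selected labels by a vector $\Delta$. Its loss on those inputs rises by $\|\Delta\|_1$. The model moves by at most $2\|\Delta\|_1$ in Euclidean norm, so its remaining loss falls by at most $\|\Delta\|_1$. No other reports affect the outcome, and the mechanism is strategyproof. Agents 1 and 2 can each always change the outcome, so there is no dictator.

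(b) Choose $k$ inputs $x_1,\dots,x_k$ with the largest absolute determinant. By Cramer's rule, the remaining input, if there is one, equals $\sum_jc_jx_j$ with all $|c_j|\le1$. Set $\langle x_j,\theta\rangle$ to the lower median of the labels reported for $x_j$. This mechanism is surjective.

A misreport can move the $j$th median only away from the agent's true label, say by $\Delta_j$. The agent's loss on the basis rises by $\sum_j|\Delta_j|$, and its loss on the remaining input falls by at most $\sum_j|c_j||\Delta_j|$. So the mechanism is strategyproof. Whatever one agent reports, the others can together lower every median, so there is no dictator. ∎
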